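Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A Short Convergence Proof for Accelerated Gradient Descent with Linesearch in Smooth Optimization

**Abstract**—The main convergence theorem of Guminov, Nesterov, Dvurechensky, and Gasnikov for two accelerated methods with exact linesearch is reproved with its original constants. The objective has a Lipschitz gradient and attains its minimum, and the two accelerated bounds also assume convexity. All three bounds are derived from one summed descent inequality. No estimating sequence or potential function is constructed.

The earliest optimal methods for smooth convex minimization, due to A.S. Nemirovski, solved a low-dimensional auxiliary problem at each step. Nesterov's method [1] removed this requirement. The methods AGM and ALSM of [2] bring back a search over a segment, which makes them monotone and applicable to nonconvex problems. Their rates are stated in [2, Theorem 1] and proved in [3, Theorems 1–3] by induction on the minimum of an estimating sequence. The shortest alternative known to us is the potential function technique [4], applied to related methods with linesearch in [5] and [6, Lemma 3.4]. Both approaches maintain an invariant linking two sequences of iterates. The gradient bounds then require a separate summation of the descent inequalities.

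We show that this summation makes the invariant unnecessary. Averaged over its starting index, it gives the accelerated rate as well.

The closest earlier argument is the analysis of the SESOP method [7] (see also [8, Theorem 2]). It sums weighted descents by parts and then uses orthogonality relations supplied by a three-dimensional search. The idea of cancelling the error of a subgradient method against the progress of gradient steps comes from linear coupling [9]. Treating that error separately from the function values is also the principle of the online-to-batch conversions in [10, 11].

We study the problem

$$f(x)\to\min_{x\in\mathbb R^n},$$

where $f$ is differentiable and, for some $L>0$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad x,y\in\mathbb R^n.$$

The norm is Euclidean. Fix a minimizer $x_*$, and write $f_*=f(x_*)$ and $R=\|x^0-x_*\|$.

The two methods of [2] are given below. As in [12], we name the ratio $a_{k+1}^2/A_{k+1}$ so that they can be treated together; here it is called $\lambda_k$.

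---

**Algorithm 1: AGM**

**Input:** $x^0=v^0$, $L$. Set $A_0=0$ and repeat for $k=0,1,\dots$

1. Let $y^k$ minimize $f$ on the segment $[v^k,x^k]$, and put $g_k=\nabla f(y^k)$.
2. Put $x^{k+1}=y^k-g_k/L$ and $\lambda_k=1/L$.
3. Find $a_{k+1}>0$ from $a_{k+1}^2=\lambda_kA_{k+1}$, where $A_{k+1}=A_k+a_{k+1}$.
4. Put $v^{k+1}=v^k-a_{k+1}g_k$.

---

**Algorithm 2: ALSM**

**Input:** $x^0=v^0$. Proceed as in Algorithm 1, with Step 2 replaced by the following.

2. Let $x^{k+1}$ minimize $f$ on the ray $\{y^k-hg_k:\ h\ge0\}$, and put $\lambda_k=2\big(f(y^k)-f(x^{k+1})\big)/\|g_k\|^2$.

---

As in [2], the minimum on the ray is assumed to be attained. Ties may be broken arbitrarily. If $g_k=0$, the equation for $a_{k+1}$ in the original ALSM is vacuous, and we take $\lambda_k=1/L$.

**Theorem 1** ([2, Theorem 1]). *Under the above assumptions, the iterates of either method satisfy, for every $N\ge1$,*

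$$\min_{0\le k\le N}\|\nabla f(y^k)\|^2\le\frac{2L\,(f(x^0)-f_*)}{N}.\tag{1}$$

*For convex $f$, they also satisfy*

$$\min_{\lceil N/2\rceil\le k\le N}\|\nabla f(y^k)\|^2\le\frac{32L^2R^2}{N^3},\tag{2}$$

$$f(x^N)-f_*\le\frac{2LR^2}{N^2}.\tag{3}$$

**Proof.** The derivative of $h\mapsto f(y^k-hg_k)$ is at most $-(1-Lh)\|g_k\|^2$ for $h\ge0$, so the step $h=1/L$ lowers $f$ by at least $\|g_k\|^2/(2L)$. Hence, in both methods, $\lambda_k\ge1/L$ and $f(y^k)-f(x^{k+1})\ge\frac12\lambda_k\|g_k\|^2$. Since $f(y^k)\le f(x^k)$, these decreases add up:

$$f(x^N)+\frac12\sum_{k=m}^{N-1}\lambda_k\|g_k\|^2\le f(y^m),\qquad 0\le m<N.\tag{4}$$

*Function values.* Let $f$ be convex. The point $y^m$ minimizes $f$ on a segment containing $v^m$, so $\langle g_m,v^m-y^m\rangle\ge0$. Therefore,

$$f(y^m)-f_*\le\langle g_m,y^m-x_*\rangle\le\langle g_m,v^m-x_*\rangle.$$

Insert this into (4), multiply by $a_{m+1}$, and sum over $m$. The term $\lambda_k\|g_k\|^2$ receives the total weight $a_1+\dots+a_{k+1}=A_{k+1}$, and $\lambda_kA_{k+1}=a_{k+1}^2$. Thus, with $S=\frac12\sum_{k=0}^{N-1}a_{k+1}^2\|g_k\|^2$,

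$$A_N\big(f(x^N)-f_*\big)+S\ \le\ \sum_{m=0}^{N-1}a_{m+1}\langle g_m,v^m-x_*\rangle\ \le\ \frac{R^2}{2}+S.\tag{5}$$

The second inequality is the classical estimate for the subgradient method. It follows by summing the identity given by Step 4,

$$2a_{m+1}\langle g_m,v^m-x_*\rangle=\|v^m-x_*\|^2-\|v^{m+1}-x_*\|^2+a_{m+1}^2\|g_m\|^2.$$

Moreover, $A_N\ge N^2/(4L)$, because

$$\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{a_{k+1}}{2\sqrt{A_{k+1}}}=\frac{\sqrt{\lambda_k}}2\ge\frac1{2\sqrt L}.$$

Cancelling $S$ in (5) now gives (3).

*Gradients.* Whether or not $f$ is convex, (4) with $N+1$ in place of $N$ yields

$$\min_{m\le k\le N}\|g_k\|^2\le\frac{2L\,(f(x^m)-f_*)}{N+1-m},\qquad 0\le m\le N.$$

Taking $m=0$ gives (1). For convex $f$, take $m=\lceil N/2\rceil$. Then $f(x^m)-f_*\le8LR^2/N^2$ by (3), and $N+1-m\ge N/2$, which gives (2). ∎

Bound (2) implies the version with $\lfloor N/2\rfloor$, so both readings of $[N/2]$ in [2] are covered. The convention at a zero gradient loses no generality either. If $g_j=0$, the choice of $a_{j+1}$ can affect the claims only for $N>j$. For such $N$, bound (1) is trivial, and for convex $f$ the points $x^N$ and $y^N$ are minimizers by monotonicity.

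The proof explains the equation in Step 3. It is the condition under which averaging (4) produces exactly the error term $S$ of the subgradient method.

The estimate for $A_N$ and the choice $m=\lceil N/2\rceil$ are standard and appear in [3]. The simplification is the passage from (4) to (5), which replaces the estimating functions, their strong convexity and minimization, and the induction. Compared with the potential technique, the saving is smaller and concerns structure rather than length. The elementary inequalities are the same, and regrouping them by iteration shows that $A_k(f(x^k)-f_*)+\frac12\|v^k-x_*\|^2$ does not increase. Here that quantity need not be found or checked, because (4), which the gradient bounds require anyway, does its work.

The argument also retains the further information that the longer proof gives in the Euclidean setting. Convexity was used only in the form $f(y)-f_*\le\langle\nabla f(y),y-x_*\rangle$. Hence (2) and (3) hold for 1-weakly quasiconvex functions, as in [3, Theorem 3]. Without any convexity, the weighted sum of (4) and the subgradient estimate at an arbitrary $u\in\mathbb R^n$ give

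$$A_Nf(x^N)+S\le\sum_{m=0}^{N-1}a_{m+1}f(y^m),\qquad \sum_{m=0}^{N-1}a_{m+1}\langle g_m,y^m-u\rangle\le\frac12\|u-x^0\|^2+S,$$

where we again used $\langle g_m,v^m-y^m\rangle\ge0$. Adding them, we obtain

$$A_Nf(x^N)\le\frac12\|u-x^0\|^2+\sum_{m=0}^{N-1}a_{m+1}\big\{f(y^m)+\langle g_m,u-y^m\rangle\big\}.$$

This is the Euclidean case of the estimating-sequence inequality of [3, Theorem 1].
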